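\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Khat}{\widehat{K}}
\newcommand{\Gal}{\mathrm{Gal}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Gr}{\mathrm{Gr}}

\title[Relations among marginal likelihoods]{The algebraic relations among the
conjugate marginal likelihoods of a log-linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}

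\begin{document}

\begin{abstract}
We study the marginal likelihoods of a log-linear model with positive weights
under its conjugate prior, over the field of rational functions of the
hyperparameters. For every such model we show that they parametrize a variety
which, over the algebraic closure, is a product of Grassmannians, even-dimensional
quadrics, spinor varieties, Cayley planes and Freudenthal varieties. Its Euler
characteristic is the maximum likelihood degree. Hence all polynomial relations
among the underlying integrals follow from linear and quadratic ones, and the
integrals have a closed form in nested sums and products exactly when the maximum
likelihood estimator is rational. We compute the variety for every weighted two-way
table with connected support. For a quasi-independence model it is a product of
projective spaces, one for each prime component of the bipartite graph.
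\end{abstract}

\maketitle

\section{Introduction}

Coons and Sullivant \cite{CS} proved that a two-way quasi-independence model has a
rational maximum likelihood estimator (MLE) exactly when its bipartite graph is
doubly chordal. Their formula is a ratio of products of linear forms, as Huh's
theorem \cite{Huh14} requires of any model of maximum likelihood (ML) degree one.
Most log-linear models have larger ML degree, and Huh's theorem does not apply to
them. We show that they too have a rigid structure, which appears when the
likelihood is integrated instead of maximized. The integrals parametrize a compact
Hermitian symmetric space, and the critical points of the likelihood are the fixed
points of a torus acting on it. The MLE is rational when this space is a point. For
quasi-independence models we read the space off the graph.

Let $A\in\Z^{d\times r}$, with $d\ge2$, be a matrix whose first row consists of ones
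and whose columns $a_1,\dots,a_r$ generate $\Z^d$. Every log-linear model of
positive dimension is given by such a matrix. Fix weights $w\in\R^r_{>0}$ and put
\[
f(\theta)=\sum_{j=1}^r w_j\theta^{a_j}=\theta_1\,g(\theta_2,\dots,\theta_d),
\qquad X=\{\theta\in(\C^*)^d\mid f(\theta)=1\}.
\]
The model consists of the distributions $(w_j\theta^{a_j})_j$ with $\theta$ in the
positive part $X_{>0}$. Its conjugate prior \cite{DY} with hyperparameter $b$ has
normalizing constant
\[
I(b)=\int_{X_{>0}}\theta^b\,\omega,\qquad
\omega=\frac{d\theta_2}{\theta_2}\cdots\frac{d\theta_d}{\theta_d}.
\]
This integral converges when $\mathrm{Re}\,b$ is interior to the cone spanned by the
$a_j$, and it extends meromorphically to $\C^d$ \cite{BFP}. The \emph{marginal
likelihood}, or evidence, of a sample with counts $u\in\N^r$ is $w^uI(b+Au)/I(b)$.
Posterior means and all higher posterior moments of the cell probabilities are
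ratios of the same kind. Integration by parts gives the recurrences
\begin{equation}\label{eq:rec}
I(b)\,b=b_1\sum_{j=1}^r w_j\,I(b+a_j)\,a_j .
\end{equation}

\begin{defn}
Let $K=\C(b_1,\dots,b_d)$, and let $M$ be the $K$-span of the functions
$I(b+\gamma)$ for $\gamma\in\Z^d$. Its dimension is the ML degree $N$ (see Section
\ref{sec:contiguity}). Choose a basis $I_1,\dots,I_N$. The \emph{evidence variety}
$Y\subset\P(M^*)=\P^{N-1}_K$ is the zero set of all homogeneous polynomials $Q$ over
$K$ with $Q(I_1,\dots,I_N)=0$.
\end{defn}

The function field of $Y$ is generated over $K$ by the marginal likelihoods. So
$\dim Y$ is the largest number of them that are algebraically independent over $K$.

\begin{defn}
A \emph{minuscule variety} is a Segre product of varieties from the following list,
each in its minimal homogeneous embedding: Grassmannians (including projective
spaces), smooth quadrics of even dimension at least four, spinor varieties, the
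Cayley plane in $\P^{26}$, and the Freudenthal variety in $\P^{55}$. The empty
product is a point.
\end{defn}

Our main result needs no genericity assumption on $A$ or $w$.

\begin{thm}\label{thm:main}
Consider a log-linear model with positive weights and ML degree $N$.
\begin{enumerate}
\item Over the algebraic closure of $K$, the evidence variety $Y\subset\P^{N-1}$ is a
minuscule variety of Euler characteristic $N$.
\item The ideal of all polynomial relations over $K$ among the functions
$I(b+\gamma)$, $\gamma\in\Z^d$, is generated by the integer translates of
\eqref{eq:rec} together with quadratic forms.
\end{enumerate}
\end{thm}

For decomposable graphical models, $I$ is a ratio of gamma functions \cite{DL}.
Corollary \ref{cor:closed} shows that a model whose MLE is not rational has no such
formula, even if algebraic operations and nested sums and products are allowed.

A quasi-independence model is given by a bipartite graph, and it assigns probability
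$s_it_j$ to each edge $ij$. A \emph{split} of a connected bipartite graph is a
partition of its vertices into two parts of size at least two, such that the crossing
edges form a complete bipartite graph. To cut along a split, take each part and add
one new vertex, joined to those vertices of the part that meet a crossing edge.
Cutting until no split remains produces the \emph{prime components} \cite{Cun}.

\begin{thm}\label{thm:QI}
Let the prime components of a connected bipartite graph have quasi-independence
models of ML degrees $N_1,\dots,N_l$. Then the evidence variety of the
quasi-independence model of the graph is the Segre variety
$\P^{N_1-1}\times\dots\times\P^{N_l-1}$.
\end{thm}

Theorem \ref{thm:twoway} extends this to arbitrary positive weights on the edges,
where Grassmannians and quadrics also occur. We do not know whether the remaining
varieties in the list occur for any log-linear model.

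The \emph{linear} relations among these integrals are well understood. Their rank was
computed by Loeser and Sabbah \cite{LS}; see \cite{BBKP,AFST} for the uses of this in
physics and statistics. Matsubara-Heo and Telen \cite{MT} showed that they degenerate
to the likelihood equations. The closest precedent for Theorem \ref{thm:main} is the
work of Kr\"amer \cite{Kr} on smooth subvarieties of abelian varieties, whose Tannaka
groups act through minuscule representations; see also \cite{JKLM}. We take from it
the idea of deducing minuscularity from the transitivity of monodromy on critical
points. The corresponding groups for tori were introduced in \cite{LS,GL}. Our
argument for tori rests on the formal theory of difference equations \cite{vdPS}. The
further step, which determines the relations satisfied by $I$ itself, is to show that
$I$ lies on the closed orbit of the group. It uses the concavity of the log-likelihood
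and the classical description of saddle point integrals as Laplace transforms
\cite{Pham}.

Section \ref{sec:contiguity} constructs the torus, and Section \ref{sec:minuscule}
proves Theorem \ref{thm:main}. Section \ref{sec:closed} treats closed forms and facial
submodels. Section \ref{sec:twoway} states the classification for two-way tables and
reduces it to prime tables. These are handled in Sections \ref{sec:rect} and
\ref{sec:prime}.

\section{Log-Linear Models and their Contiguity Relations}\label{sec:contiguity}

Here we relate the recurrences for $I$ to the critical points of the likelihood. We
use $\theta_2,\dots,\theta_d$ as coordinates on $X$, so that $\theta_1=1/g$. The
coordinate ring $R$ of $X$ is spanned by the monomials $\theta^\gamma$. Put
$\lambda=b_1$, $D_i=\theta_i\,\partial/\partial\theta_i$ and $\mu_i=D_ig/g$. The
likelihood equations for data with sufficient statistic $b$ are
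\[
\mu_i(\theta)=b_i/\lambda\qquad(i=2,\dots,d).
\]
They have $N$ solutions for generic $b$. By Birch's theorem they have a unique
positive solution, the MLE, when $b$ is interior to the cone.

We identify $b_i/\lambda$ with $\mu_i$ and put $k=\C(\mu_2,\dots,\mu_d)$. Then
$K=k(\lambda)$ and $[\C(X):k]=N$. Degrees and leading coefficients always refer to
$\lambda$. Let $k'$ be the Galois closure of $\C(X)/k$. The $k$-embeddings of $\C(X)$
into $k'$ give the \emph{critical points} $\theta^{(1)},\dots,\theta^{(N)}\in(k'^*)^d$.
The group $\Gal(k'/k)$ permutes them transitively.

\begin{thm}[\cite{LS,Huh13}; see also \cite{AFST,MT}]\label{thm:rank}
Let $U$ be the complement in a torus of the zeros of finitely many Laurent
polynomials. Let $\rho$ be the product of the coordinates and of these polynomials,
raised to independent indeterminate exponents. Over the field generated by the
exponents, let $\Hcal(U)$ be the space of regular top forms on $U$ modulo the image
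of $d+d\log\rho\,\wedge$. Then $\dim\Hcal(U)=|\chi(U)|$, and this is the number of
critical points of $\rho$ for generic exponents.
\end{thm}

We call the forms in this image \emph{exact}. Take $U=X$ and $\rho=\theta^b$, and
identify $\phi\in R$ with $\phi\,\omega$. Then $\Hcal=\Hcal(X)$ is the quotient of
$K\otimes R$ by the span of the elements $D_i\phi+(b_i-\lambda\mu_i)\phi$.
Equivalently, it is spanned by symbols $I(b+\gamma)$ subject only to the translates of
\eqref{eq:rec}. The shift $\sigma^\gamma:b\mapsto b+\gamma$ acts semilinearly on
$\Hcal$ by $c(b)\phi\mapsto c(b+\gamma)\theta^\gamma\phi$. Integration gives a
surjection $\Hcal\to M$ that commutes with shifts.

The next lemma is a form of the degeneration theorem of \cite{MT}.

\begin{lemma}\label{lem:degenerate}
Let $\phi_1,\dots,\phi_N\in R$ be a basis of $\C(X)$ over $k$. Then they form a basis
of $\Hcal$ over $K$. In this basis the matrix of $\sigma^\gamma$ equals the matrix of
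multiplication by $\theta^\gamma$ on $\C(X)$ plus terms of negative degree.
\end{lemma}

\begin{proof}
We have $\Hcal=K\otimes_{\C[b]}R[\lambda]$, where $b_2,\dots,b_d$ act on $R[\lambda]$
by the commuting operators $\lambda\mu_i-D_i$. A nonzero $c\in\C[b]$ raises degrees by
$\deg c$, and it multiplies leading coefficients by its own, which lies in $k^*$. So
degree and leading coefficient extend to $\Hcal$, the latter with values in $\C(X)$.
Since the $\phi_i$ are independent over $k$, we have
$\deg\sum c_i\phi_i=\max\deg c_i$ for all $c_i\in K$. Thus the $\phi_i$ are
independent over $K$, and they form a basis by Theorem \ref{thm:rank}. The second claim
holds because $\sigma^\gamma\phi_j$ has degree zero and leading coefficient
$\theta^\gamma\phi_j$.
\end{proof}

Let $\Khat=k'((\lambda^{-1}))$. The derivation $\sum\gamma_i\,\partial/\partial b_i$
extends to $\Khat$ and lowers degrees, so its exponential extends $\sigma^\gamma$ to
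$\Khat$. This extension preserves leading terms and commutes with $\Gal(k'/k)$.
Throughout, $\Lambda$ denotes a subgroup of finite index in $\Z^d$. An object is
\emph{$\Lambda$-stable} if it is preserved by $\sigma^\gamma$ for all
$\gamma\in\Lambda$, and \emph{stable} if it is $\Z^d$-stable.

\begin{prop}\label{prop:eigen}
The following hold.
\begin{enumerate}
\item No ratio of two different critical points has finite order.
\item The space $\Khat\otimes\Hcal$ has a basis $e_1,\dots,e_N$ such that
\[
\sigma^\gamma e_p=\big((\theta^{(p)})^\gamma+O(\lambda^{-1})\big)e_p
\]
for all $\gamma$. The group $\Gal(k'/k)$ permutes the lines $\Khat e_p$ transitively.
\item Every $\Lambda$-stable subspace of $(\Khat\otimes\Hcal)^{\otimes h}$ is spanned
by vectors in each of which all the monomials $e_{p_1}\otimes\dots\otimes e_{p_h}$ give
the same character $\gamma\mapsto(\theta^{(p_1)}\cdots\theta^{(p_h)})^\gamma$ of
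$\Lambda$.
\item The only $\Lambda$-stable $K$-subspaces of $\Hcal$ are $0$ and $\Hcal$. In
particular, $\Hcal\to M$ is an isomorphism.
\end{enumerate}
\end{prop}

\begin{proof}
(1) A ratio $\zeta$ of finite order is constant, and $f(\zeta\theta)=1$ at the generic
point of $X$. By homogeneity, $f(\zeta\theta)=f(\theta)$ identically. So
$\zeta^{a_j}=1$ for all $j$, and $\zeta=1$.

(2) Over $k'$, the multiplication operators of Lemma \ref{lem:degenerate} are
simultaneously diagonal with eigenvalues $(\theta^{(p)})^\gamma$. By (1) there is a
$\gamma_0$ for which these are distinct. Then $\sigma^{\gamma_0}$ has a matrix
$C_0+C_1\lambda^{-1}+\cdots$, where $C_0$ is diagonal with distinct entries. A change
of basis $1+P\lambda^{-j}$ adds $C_0P-PC_0$ to $C_j$ and leaves earlier terms alone.
So we can remove the off-diagonal entries one order at a time, and we obtain
eigenvectors $e_p$.

If $v=\sum v_pe_p$ satisfies $\sigma^{\gamma_0}v=cv$, then $c$ has leading term
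$(\theta^{(p)})^{\gamma_0}$ whenever $v_p\neq0$. So the lines $\Khat e_p$ are the only
eigenlines, and they are distinguished by these leading terms. The other shifts and
the Galois group commute with $\sigma^{\gamma_0}$. Hence the shifts preserve each line,
with the leading terms given by Lemma \ref{lem:degenerate}, and the Galois group
permutes the lines as it permutes the critical points.

(3) A subspace is spanned by its vectors of minimal support, and such a vector is
determined up to scale by its support. Shifts preserve supports, so these vectors are
eigenvectors for $\Lambda$. Now compare leading terms as in (2).

(4) By (1) and (3), a $\Lambda$-stable $K$-subspace is spanned over $\Khat$ by some of
the $e_p$. The set of indices is invariant under $\Gal(k'/k)$, so it is empty or
everything. The last claim follows because $I\neq0$.
\end{proof}

We identify $\Hcal$ with $M$ from now on. Since the shifts of $I$ span $M$, we may
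scale the $e_p$ so that $I=\sum_pe_p$. Let $\Xi$ be the multiplicative group generated
by the critical points, modulo torsion. Let $\T$ be the torus with character lattice
$\Xi$, acting on $e_p$ with weight $\theta^{(p)}$. By Proposition \ref{prop:eigen},
these $N$ weights are distinct, and $\T$ preserves every $\Lambda$-stable subspace of
every tensor power. Its fixed points in $\P(M^*)$ are the coordinate points $e_p^*$.

\begin{ex}\label{ex:square}
The double square is the quasi-independence model with support
\[
\begin{bmatrix}1&1&0\\1&1&1\\0&1&1\end{bmatrix}.
\]
By \cite[Proposition 4.3]{CS} and its proof, $N=2$ and the cell probability $p_{11}$
generates $\C(X)$ over $k$. So every posterior moment has the form
$c_0(b)+c_1(b)\,\mathbb{E}[p_{11}]$ with $c_0,c_1\in K$.
\end{ex}

\section{The Evidence Variety is Minuscule}\label{sec:minuscule}

The ideal of $Y$ is stable. The key to Theorem \ref{thm:main} is that $Y$ is the
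smallest variety with this property.

\begin{prop}\label{prop:minimal}
Let $Y'\subset\P(M^*)$ be a nonempty closed subvariety defined over $K$ whose ideal is
$\Lambda$-stable. Then $Y'$ contains every $e_p^*$, and it contains $Y$.
\end{prop}

We need two lemmas. The first identifies the large-sample expansion of the posterior
with a coordinate point. The second shows that this expansion loses no information.

\begin{lemma}\label{lem:laplace}
Put $b=\lambda\,(1,\mu(\hat\theta))$ with $\hat\theta\in X_{>0}$. For $v\in M$ and
generic $\hat\theta$, the ratio $v/I$ has an asymptotic expansion
$\Ecal(v)\in\C(X)((\lambda^{-1}))$ as $\lambda\to\infty$. The functional
$\Ecal:M\to\Khat$ is one of the $e_p^*$.
\end{lemma}

\begin{proof}
In the coordinates $z_i=\log\theta_i$, the image in $M$ of $\phi\in R$ is
\begin{equation}\label{eq:laplace}
\int_{\R^{d-1}}e^{-\lambda\psi(z)}\phi(e^z)\,dz,\qquad
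\psi(z)=\log g(e^z)-\mu(\hat\theta)\cdot z .
\end{equation}
The Hessian of $\psi$ is a positive definite covariance matrix, the minimum of $\psi$
is at $\hat\theta$, and $\phi(e^z)$ grows at most exponentially. So Laplace's method
gives an expansion of $v/I$ that is locally uniform in $\hat\theta$. Its coefficients
are polynomials in the inverse Hessian, the derivatives of $\phi$ and the higher
derivatives of $\psi$ at $\hat\theta$ \cite[Theorem 7.7.5]{Hor}. Hence they lie in
$\C(X)$. The same follows for $K$-linear combinations, away from a proper algebraic
subset of $X$.

Replacing $b$ by $b+\gamma$ moves $\hat\theta$ by $O(\lambda^{-1})$. By local
uniformity and Taylor's formula, the expansion of $\sigma^\gamma(v/I)$ is
$\sigma^\gamma\Ecal(v)$. Therefore
$\Ecal(\sigma^\gamma v)=\Ecal(\sigma^\gamma I)\,\sigma^\gamma\Ecal(v)$. So the kernel
of $\Ecal$ in $\Khat\otimes M$ is stable, and it is a coordinate hyperplane by
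Proposition \ref{prop:eigen}. Finally, $\Ecal(I)=1$.
\end{proof}

For $Q\in\Sym^hM$, write $Q(I)$ for the function obtained by multiplying out $Q$.

\begin{lemma}\label{lem:borel}
If $Q\in\Sym^hM$ vanishes at $\Ecal$, then $Q(I)=0$.
\end{lemma}

\begin{proof}
After clearing denominators, $Q(I)$ is a combination of products of $h$ integrals
\eqref{eq:laplace}, with coefficients in $\C[b]$. Fix a generic $\hat\theta$, and
write each product as one integral over $\R^{h(d-1)}$. Translating the minimum to the
origin gives
\[
F(\lambda):=e^{h\lambda\min\psi}\,Q(I)
=\sum_{j=0}^l\lambda^j\int e^{-\lambda\Psi(z)}\varphi_j(z)\,dz .
\]
Here $\Psi$ is real analytic, has positive definite Hessian, and has minimum
$\Psi(0)=0$. The $\varphi_j$ are real analytic of at most exponential growth. By
hypothesis, $F$ decays faster than every power of $\lambda$.

Put $\rho_j(\tau)=\int_{\Psi\le\tau}\varphi_j\,dz$. For a unit vector $\nu$, the
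function $\sqrt{\Psi(\epsilon\nu)}$ is analytic in $(\epsilon,\nu)$ for
$\epsilon\ge0$. It is unbounded and has positive derivative in $\epsilon$, also at
$\epsilon=0$. Inverting it and using polar coordinates shows that $\rho_j$ is a real
analytic function of $\sqrt\tau$ on all of $[0,\infty)$. It grows at most
exponentially, since $\Psi$ grows at least linearly. Integration from $0$ preserves
both properties.

We have $\int e^{-\lambda\Psi}\varphi_j\,dz
=\lambda\int_0^\infty e^{-\lambda\tau}\rho_j\,d\tau$. Integrating $\rho_j$ a further
$l-j$ times and summing over $j$ gives
\[
\lambda^{-l-1}F(\lambda)=\int_0^\infty e^{-\lambda\tau}\rho(\tau)\,d\tau
\]
for large $\lambda$, where $\rho$ has the same two properties. A first nonzero term
$c\,\tau^{j/2}$ in the series of $\rho$ at $0$ would make the right side asymptotic to
$c\,\Gamma(j/2+1)\lambda^{-j/2-1}$. So this series is zero, and $\rho=0$ by
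analyticity. Thus $Q(I)$ vanishes far out on every generic ray. It is analytic on a
translate of the open cone, so it vanishes identically.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:minimal}]
The torus $\T$ preserves $Y'$, so $Y'$ contains some $e_p^*$ by Borel's fixed point
theorem. Since $\Gal(k'/k)$ fixes $K$, it contains all of them. In particular its
equations vanish at $\Ecal$, and they vanish on $Y$ by Lemma \ref{lem:borel}.
\end{proof}

Let $G\subset\mathrm{GL}(M)$ be the algebraic group over $K$ that preserves every
stable subspace of every tensor power of $M$. It preserves $Y$ and is normalized by the
shifts. Its identity component $G^\circ$ contains $\T$ after extension of scalars. The
following proof also shows that $G^\circ$ is reductive and acts absolutely irreducibly.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The function field of $Y$ consists of meromorphic functions on $\C^d$. Such a function
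is rational if it is algebraic over $K$, since a polynomial multiple of it is then
entire and of polynomial growth. So $K$ is algebraically closed in this field, and $Y$
is geometrically irreducible. By definition, $Y$ lies in no hyperplane.

The vectors fixed by the unipotent radical of $G^\circ$ form a nonzero stable
$K$-subspace of $M$. This subspace is $M$ by Proposition \ref{prop:eigen}, so $G^\circ$
is reductive. Since the weights of $\T$ are distinct, $M^*$ is a sum over $\overline K$
of pairwise non-isomorphic irreducible representations. So the closed orbits of
$G^\circ$ in $\P(M^*)$ are the highest weight orbits of these summands, one for each
summand. Their union is defined over $K$ and is stable. It contains $Y$ by Proposition
\ref{prop:minimal}. As $Y$ is irreducible and spans, there is only one summand. As $G$
preserves $Y$, the variety $Y$ is its highest weight orbit.

A maximal torus containing $\T$ is diagonal in the basis $e_p^*$, and all $N$ points
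$e_p^*$ lie on $Y$. The fixed points of a maximal torus on a highest weight orbit form
one orbit of the Weyl group. So all weights of $M^*$ are conjugate under the Weyl group,
which means that $M^*$ is a minuscule representation. It is therefore a tensor product
of minuscule representations of simple groups. By \cite[Chapter VIII, \S7.3]{Bou}, these
are the exterior powers in type $A$, the spin representation in type $B$, the standard
representation in type $C$, the standard and half-spin representations in type $D$, and
the representations of $E_6$ and $E_7$ of dimensions $27$ and $56$. Their highest weight
orbits are the varieties in our list. The Euler characteristic of $Y$ is the number $N$
of fixed points. This proves (1).

The linear relations are generated by the translates of \eqref{eq:rec} because
$\Hcal=M$. The ideal of a highest weight orbit is generated by quadrics, by a theorem of
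Kostant; see \cite{Ram}. It remains to show that a relation $\sum_hQ_h(I)=0$ with
$Q_h\in\Sym^hM$ holds degree by degree. If $Q_h(I)\ne0$, then Lemma \ref{lem:borel} shows
that on a generic ray $Q_h(I)$ is asymptotic to a nonzero multiple of a power of
$\lambda$ times $e^{-h\lambda\min\psi}$. The gradient of $\min\psi$ with respect to
$\mu(\hat\theta)$ is $-(\log\hat\theta_i)_{i\ge2}$, so we may choose the ray with
$\min\psi\ne0$. Then terms of different degrees cannot cancel.
\end{proof}

\begin{ex}
Every minuscule variety other than a projective space has composite Euler
characteristic. So $Y=\P^{N-1}$ whenever $N$ is prime. In Example \ref{ex:square}, the
posterior mean $\mathbb{E}[p_{11}]$ is thus transcendental over $K$, although the MLE
needs only a square root. The binary four-cycle graphical model has ML degree $13$
\cite{GMS}. Its marginal likelihoods generate a purely transcendental extension of $K$
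of degree $12$.
\end{ex}

\section{Closed Forms and Facial Submodels}\label{sec:closed}

We now draw two consequences for general log-linear models with positive weights.

\begin{defn}
A meromorphic function on $\C^d$ has a \emph{closed form} if, for some $\Lambda$, it lies
in the last member of a tower $K=F_0\subset\dots\subset F_l$ of $\Lambda$-stable fields of
meromorphic functions, where $F_{i+1}=F_i(y)$ and either $y$ is algebraic over $F_i$ or
$\sigma^\gamma y\in F_i\,y+F_i$ for all $\gamma\in\Lambda$.
\end{defn}

The second kind of step adjoins an indefinite sum or product. It allows exponentials of
linear forms, periodic functions, and gamma and polygamma functions of affine forms with
rational slopes.

\begin{cor}\label{cor:closed}
The following are equivalent.
\begin{enumerate}
\item The MLE is rational.
\item Every marginal likelihood is an algebraic function of $b$.
\item The function $I$ has a closed form.
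\end{enumerate}
\end{cor}

\begin{proof}
Statement (1) says that $N=1$, and (2) says that $Y$ is a point. These are equivalent by
Theorem \ref{thm:main}. If $N=1$, then $\sigma^\gamma I\in KI$, which gives (3).

Assume (3). Call $F_i$ \emph{good} if some $F_i\otimes\Sym^h(M^*)$ with $h\ge1$ contains
a $\Lambda$-stable line whose generator $P$ is a product of linear factors over
$\overline{F_i}$. The $\Lambda$-shifts of $I$ span $M$ by Proposition \ref{prop:eigen}. So
$M\subset F_l$, and this inclusion shows that $F_l$ is good, with $h=1$.

Suppose that $F_{i+1}=F_i(y)$ is good. If $y$ is algebraic, the norm of $P$ shows that
$F_i$ is good. Otherwise, scale $P$ to be a polynomial in $y$. Its leading coefficient in
$y$ spans a $\Lambda$-stable line, because shifts act on $y$ by invertible affine
substitutions. It is a product of linear factors, because such products form a closed set.
So $F_i$ is good in this case too.

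Hence $K$ is good. The linear factors of $P$ then form a nonempty finite $\Lambda$-stable
subset of $\P(M^*)$ defined over $K$. It contains $Y$ by Proposition \ref{prop:minimal},
so $Y$ is a point.
\end{proof}

A \emph{facial submodel} keeps only the columns of $A$ that lie on a face of their convex
hull. Rationality of the MLE passes to facial submodels \cite[Theorem 3.2]{CS}, and more
generally the ML degree cannot increase \cite{AOW}. The next proposition is a different
extension of the first result, which is the case $\dim Y=0$.

\begin{prop}
The dimension of the evidence variety does not increase on passing to a facial submodel.
\end{prop}

\begin{proof}
It suffices to treat a facet. We have
\begin{equation}\label{eq:gamma}
\Gamma(\lambda)\,I(b)=\int_{\R^d_{>0}}\theta^be^{-f(\theta)}\,
\frac{d\theta_1}{\theta_1}\cdots\frac{d\theta_d}{\theta_d}.
\end{equation}
Choose coordinates in which the cone lies in $b_d\ge0$ and the facet is $b_d=0$. Fix the
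other coordinates of $b$ in the relative interior of the facet, multiply \eqref{eq:gamma}
by $b_d$, and let $b_d\to0^+$. The part with $\theta_d>1$ tends to zero. By dominated
convergence, the rest tends to a positive constant times the integral \eqref{eq:gamma} of
the facial submodel. So the marginal likelihoods of that submodel lie in the residue field
of $K(Y)$ for the order of vanishing along $b_d=0$. The transcendence degree of this
residue field over that of $K$ is at most $\dim Y$.
\end{proof}

\section{Two-Way Tables and their Splits}\label{sec:twoway}

Let $W$ be a nonnegative $m\times n$ matrix whose support is a connected bipartite graph.
Its model has cell probabilities $w_{ij}s_it_j$. Quasi-independence is the case where all
entries are $0$ or $1$. In this section we state the classification of the evidence
varieties $Y_W$.

As in \cite{CHKO}, we pass to a hyperplane arrangement. Let $E$ be the set of rows and
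columns. We multiply and divide vectors in $\C^E$ coordinatewise, and write
$\langle x,y\rangle=\sum_ex_ey_e$. Put
\[
L=\{(s,W^Ts)\},\qquad L^\perp=\{(Wt,-t)\},\qquad H=\mathbf 1^\perp .
\]
Neither $L$ nor $L^\perp$ contains a coordinate vector. We record row margins $\alpha$ and
column margins $\beta$ as $b=(\alpha,-\beta)\in H$, so that $\lambda=\sum\alpha_i$. The
likelihood equations become
\begin{equation}\label{eq:xy}
xy=b,\qquad x\in L,\quad y\in L^\perp,
\end{equation}
where $(x,y)$ is taken up to opposite scalings. Denote the solutions by $(x_p,y_p)$. We have
$x=(s,\beta/t)$. So $\theta^{(p)}\theta^{(p')}=\theta^{(q)}\theta^{(q')}$ if and only if
$x_px_{p'}$ is proportional to $x_qx_{q'}$.

Let $U\subset\P(L)$ be the complement of the coordinate hyperplanes. Let $\Delta\subset U$
be the simplex $s>0$, with its logarithmic volume form $\omega_\Delta$. Integrating out $t$
in \eqref{eq:gamma} gives
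\[
J_W(b):=\int_\Delta x^b\,\omega_\Delta=\frac{\Gamma(\lambda)}{\prod_j\Gamma(\beta_j)}\,I(b).
\]
Shifts multiply the gamma factor by elements of $K$. So replacing $I$ by $J_W$ changes
neither $Y_W$ nor the stable subspaces of tensor powers, and we do so from now on. The
eigenvalues in Proposition \ref{prop:eigen} then take the form
\begin{equation}\label{eq:symbol}
\sigma^\gamma J_W=\sum_p\big(x_p^\gamma+O(\lambda^{-1})\big)e_p
\qquad(\gamma\in H\cap\Z^E).
\end{equation}

\begin{defn}
A \emph{split} of $W$ is a partition $E=F\sqcup F^c$ into parts of size at least two for
which
\[
W=\begin{bmatrix}W_1&v_1v_2^T\\0&W_2\end{bmatrix}
\]
with nonnegative vectors $v_1,v_2$. Here $F$ indexes the rows and columns of $W_1$, and the
diagonal blocks may be empty. The \emph{pieces} of the split are
$W'=\begin{bmatrix}W_1&v_1\end{bmatrix}$ and $W''=\begin{bmatrix}v_2^T\\W_2\end{bmatrix}$.
A matrix without a split is \emph{prime}.
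\end{defn}

The pieces are smaller than $W$ and have connected support. So repeated splitting ends in a
list of \emph{prime components}. For $0/1$ matrices this agrees with the definition in the
introduction.

\begin{defn}
Let $m,n\ge2$. The matrix $W$ is \emph{Cauchy} if $w_{ij}=c_ic_j/(\tau_j-\tau_i)$ for some
$c,\tau\in\C^E$, where $\tau$ has distinct coordinates. It is \emph{self-dual} if $m=n$ and
$W^TDW=D'$ for some invertible diagonal matrices $D$ and $D'$.
\end{defn}

Self-duality says that $L=cL^\perp$ for some $c\in(\C^*)^E$. Let $\Pcal_j(\tau)$ be the span
of $\mathbf 1,\tau,\dots,\tau^j$. By Lagrange interpolation, $W$ is Cauchy if and only if
$L=v\Pcal_{m-1}(\tau)$ for some $v\in(\C^*)^E$ and some $\tau$ with distinct coordinates. For
such $v$ and $\tau$, interpolation also gives
\begin{equation}\label{eq:dual}
\big(v\Pcal_{j-1}(\tau)\big)^\perp=v'\,\Pcal_{m+n-j-1}(\tau),\qquad
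1/v'_e=v_e\prod_{e'\ne e}(\tau_e-\tau_{e'}).
\end{equation}

\begin{thm}\label{thm:twoway}
Let $W$ be a nonnegative matrix with connected support. Then $Y_W$ is the Segre product of the
evidence varieties of its prime components, with scalars extended to $K$. If $W$ is prime, of
size $m\times n$ and ML degree $N$, then $Y_W$ is
\begin{enumerate}
\item the Grassmannian $\Gr(m-1,m+n-2)$, if $W$ is Cauchy;
\item a smooth quadric in $\P^{N-1}$, if $W$ is self-dual and not Cauchy and $m$ is odd;
\item all of $\P^{N-1}$ in every other case.
\end{enumerate}
\end{thm}

The first assertion follows by induction from the next proposition.

\begin{prop}\label{prop:split}
If $W$ has a split with pieces $W'$ and $W''$, then $Y_W=Y_{W'}\times Y_{W''}$.
\end{prop}

\begin{proof}
Write $s=(s',s'')$ according to the split, and normalize by $v_1^Ts'=1$. Then $x^b$ is a
function of $s'$ times a function of $s''$, and $\omega_\Delta$ is a product as well. Hence
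\[
J_W(b)=J_{W'}(b')\,J_{W''}(b''),
\]
where $b'$ and $b''$ extend $b|_F$ and $b|_{F^c}$ to vectors with sum zero. For generic $b$
each $x_p$ is a generic point of $U$, so it lies in our chart. Thus the ML degrees satisfy
$N=N'N''$.

Let $M'$ and $M''$ be the $K$-spans of the shifts of the two factors. The image of
$M'\otimes M''$ under multiplication contains $M$. Comparing dimensions gives
$M=M'\otimes M''$. So $Y_W$ lies in the Segre product $Y_{W'}\times Y_{W''}$. It projects onto
each factor, because $J_{W'}$ depends only on $b'$ and $J_{W''}$ only on $b''$.

Over $\overline K$, write $Y_W$ as a product as in Theorem \ref{thm:main}. Each factor has
Picard group generated by its hyperplane class. This class is the sum of the two nef classes
pulled back from $\P(M'^*)$ and $\P(M''^*)$. So on each factor one of the two projections is
constant. It follows that $Y_W$ is the product of its two images.
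\end{proof}

\begin{ex}
The table
\[
\begin{bmatrix}1&1&0&0&0\\1&1&1&1&0\\0&1&1&1&0\\0&0&1&1&1\\0&0&0&1&1\end{bmatrix}
\]
splits into two double squares, with $F$ consisting of the first three rows and the first two
columns. So $N=4$ and $Y_W=\P^1\times\P^1$.
\end{ex}

\section{Rectangles of Critical Points}\label{sec:rect}

A quadric containing $Y_W$ forces a multiplicative relation among four critical points. Here
we show that a prime table has such a relation only if it is Cauchy or self-dual. The linear
algebra resembles Castelnuovo's lemma and its analogue for products of codes \cite{MZ}.

\begin{defn}
A \emph{rectangle} consists of two different multisets $\{p,p'\}$ and $\{q,q'\}$, its
\emph{diagonals}, such that $x_px_{p'}$ is proportional to $x_qx_{q'}$.
\end{defn}

Give $\Xi\otimes\R$ an inner product invariant under $\Gal(k'/k)$. The critical points are
distinct points on a sphere centered at their centroid. So a rectangle consists of four
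distinct points, which form a Euclidean rectangle.

\begin{prop}\label{prop:rect}
Let $W$ be prime, and suppose that it has a rectangle. Then either $W$ is Cauchy, or $W$ is
self-dual and the diagonals of all rectangles have the same midpoint.
\end{prop}

We work on a small ball in $H$ on which the solutions of \eqref{eq:xy} are holomorphic functions
of $b$ with nonzero coordinates. A dot denotes a directional derivative. Only finitely many
families of subspaces and finitely many equalities occur below. Shrinking the ball, we assume that
the subspaces have constant dimension and that each equality holds everywhere or nowhere. For
subspaces $B,B'\subset\C^E$, let $BB'$ be the span of the products.

\begin{lemma}\label{lem:product}
Let $(x,y)$ and $(x',y')$ be solutions of \eqref{eq:xy}. Let $(c,L')$ be either $(x/x',L)$ or
$(x/y',L^\perp)$, and put
\[
B=L\cap cL',\qquad B'=L^\perp\cap c^{-1}L'^\perp .
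\]
Then $BB'=xB'+By$, and this space has dimension $\dim B+\dim B'-1$. Moreover, $(BB')^\perp$ is
spanned by $\mathbf 1$ and the vectors $\dot c/c$.
\end{lemma}

\begin{proof}
Note that $x\in B$ and $y\in B'$. Since $\langle y,\dot x\rangle=0$, the derivative of
$\langle b,\log x\rangle$ is $\langle\dot b,\log x\rangle$. The same holds for $x'$ and $y'$. So
the map $\delta:H\to\C^E/\C\mathbf 1=H^*$ given by $\dot b\mapsto\dot c/c$ is a Hessian. In
particular, its image is the annihilator of its kernel.

If $\dot c/c$ is a multiple of $\mathbf 1$, then $\dot x\in B$ and $\dot y\in B'$. So
$\ker\delta\subset xB'+By\subset BB'$. Conversely, let $\xi\in B$ and $\eta\in B'$, and extend $\xi$
to a holomorphic section of $B$. Differentiating $\xi/c\in L'$ and pairing with $c\eta\in L'^\perp$
gives $\langle\dot c/c,\xi\eta\rangle=\langle\dot\xi,\eta\rangle=0$. So $BB'\subset\ker\delta$, and
the three spaces are equal.

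Differentiating \eqref{eq:xy} gives $xL^\perp+Ly=H$. Hence $xL^\perp\cap Ly=\C b$, which gives the
dimension.
\end{proof}

\begin{lemma}\label{lem:side}
Let $W$ be prime. Let $(x,y)$ and $(x',y')$ be different solutions that do not form a diagonal of a
rectangle, and put $c=x/y'$. Then $\dim(L\cap cL^\perp)=2$, and $\tau=x'/x$ has distinct
coordinates.
\end{lemma}

\begin{proof}
Let $B=L\cap cL^\perp$ and $B'=B/c$, and let $a=\dim B$. We have $x,x'\in B$, so $a\ge2$. By Lemma
\ref{lem:product}, the map
\[
\P(B)\times\P(B)\dashrightarrow\P(BB')=\P^{2a-2},\qquad(\xi,\xi')\mapsto\xi\xi'/c,
\]
is a local isomorphism at $(x,x')$, where its value is $b$. Each preimage of a nearby point gives
two solutions $(\xi,\xi'/c)$ and $(\xi',\xi/c)$, and the product $\xi\xi'$ is the same for all
preimages. Since our pair is not a diagonal, the map has degree two. The nontrivial automorphism of
the field extension swaps the factors.

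A quadratic extension of the function field of $\P^{2a-2}$ is ramified along some prime divisor. The
swap acts trivially on the residue field of the valuation above that divisor. So the center of the
valuation lies in the locus $\xi=\xi'$. The map is regular there, because $\xi^2\ne0$. Hence the
divisor lies in the image of this locus, and $2a-3\le a-1$. Thus $a=2$.

Now $B=x\Pcal_1(\tau)$, and $BB'=xy'\Pcal_2(\tau)$ has dimension three. So $\tau$ takes at least
three values. Suppose that it takes the value $\tau_F$ exactly on a set $F$ with $|F|\ge2$. Then
$|F^c|\ge2$ as well. Let $\kappa$ be the sum of the ranks of the two off-diagonal blocks of $W$ for
this partition. The spaces of vectors supported in $F^c$ that lie in $L$ and in $L^\perp$ have total
dimension $|F^c|-\kappa$. The vectors $\xi=(\tau-\tau_F)x\in L$ and $\xi/c\in L^\perp$ both have
support $F^c$. So as $b$ varies, the multiples of $c|_{F^c}$ stay in a variety of dimension at most
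$|F^c|-\kappa-1$.

On the other hand, the vectors of $BB'$ that vanish on $F$ form a space of dimension two. So the
projection of $(BB')^\perp$ to $\C^{F^c}$ has dimension $|F^c|-2$. Lemma \ref{lem:product} now gives
$\kappa\le1$. As the support is connected, the partition is a split, which is a contradiction.
\end{proof}

For a subspace $V$ and a vector $\tau$, put $V^{(j)}=\{v\mid v,\tau v,\dots,\tau^jv\in V\}$.

\begin{lemma}\label{lem:progression}
Suppose that $\tau$ has distinct coordinates, that $V\ne0$ contains no coordinate vector, and that
$\dim V^{(1)}\ge\dim V-1$. Then $V=v\Pcal_{\dim V-1}(\tau)$ for some $v$.
\end{lemma}

\begin{proof}
The space $V^{(j+1)}=\{v\in V^{(j)}\mid\tau^jv\in V^{(1)}\}$ has codimension at most one in $V^{(j)}$.
So there is a nonzero $v\in V^{(\dim V-1)}$. If the vectors $\tau^jv$ with $j<\dim V$ were dependent,
their span would be invariant under $\tau$. It would then contain a coordinate vector.
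\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rect}]
Choose a rectangle with shortest diagonals, and write its vertices as
\[
(x,y),\quad(\tau x,y/\tau),\quad(\tau'x,y/\tau'),\quad(\tau\tau'x,y/(\tau\tau')).
\]
Its sides are shorter than its diagonals, so Lemma \ref{lem:side} applies to them. In particular,
$\tau$ and $\tau'$ have distinct coordinates. Put $c=\tau\tau'x/y$, $B=L\cap cL^\perp$, $B'=B/c$ and
$a=\dim B$. All four vertices lie in $B\times B'$, and $a\le\min(m,n)$.

Suppose that $2a=m+n$. Then $L=cL^\perp$, so $W$ is self-dual. Fix the value of $c$ at one point of
the ball. The involution $(\xi,\eta)\mapsto(c\eta,\xi/c)$ permutes the solutions, and
$\xi\cdot c\eta=cb$. So it acts on the sphere as the antipodal map. It exchanges opposite vertices of
our rectangle. Hence the shortest diagonals are diameters, and so are all diagonals.

From now on let $2a<m+n$. We show in three steps that $W$ is Cauchy.

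\emph{Step 1: $\tau'$ is a M\"obius transform of $\tau$.} The space $V=BB'\subset H$ has dimension
$2a-1$ by Lemma \ref{lem:product}. Put $y'=y/\tau$. Then $V^{(1)}$ contains $xB'$ and $By'$. Their
intersection lies in $xL^\perp\cap Ly'$, which has dimension two by Lemma \ref{lem:side}. So
$\dim V^{(1)}\ge2a-2$, and $V=v\Pcal_{2a-2}(\tau)$ by Lemma \ref{lem:progression}. Since $b\in V$, no
coordinate of $v$ is zero. In the same way, $V=v'\Pcal_{2a-2}(\tau')$. Thus the coordinate functionals
of $V$ are $m+n\ge2a+1$ distinct points of $\P^{2a-2}$ lying on two rational normal curves, with
parameters $\tau_e$ and $\tau'_e$. Such a curve is determined by $2a+1$ of its points
\cite[Theorem 1.18]{Har}. So the two parameters differ by a M\"obius transformation.

\emph{Step 2: the spaces $C=L^{(1)}$ and $C'=(L^\perp)^{(1)}$.} Let $\varrho$ be the rank of the form
$\langle\tau\xi,\eta\rangle$ on $L\times L^\perp$. Then $\dim C=m-\varrho$ and $\dim C'=n-\varrho$.
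Both dimensions are at least two, since $x,\tau'x\in C$ and $y',y'/\tau'\in C'$.

Let $\xi\in C$ be close to $x$. For the data $\xi y$, the first two vertices of the rectangle are
$(\xi,y)$ and $(\tau\xi,y/\tau)$. By Step 1, the other two show that $C$ contains $\xi\ell_1/\ell_2$
for some basis $\ell_1,\ell_2$ of $\Pcal_1(\tau)$. So $\xi/\ell_2\in C^{(1)}$. Thus an open subset of
$C$ is covered by the one-parameter family of spaces $\ell_2C^{(1)}$, and
$\dim C^{(1)}\ge\dim C-1$. The same argument applies to $C'$. Lemma \ref{lem:progression} gives
\[
C=v_1\Pcal_{m-\varrho-1}(\tau),\qquad C'=v_2\Pcal_{n-\varrho-1}(\tau),
\]
where $v_1$ and $v_2$ have no zero coordinate. By \eqref{eq:dual}, the space $Z=(CC')^\perp$ equals
$v_3\Pcal_{2\varrho}(\tau)$ for another such vector $v_3$.

\emph{Step 3: $\varrho\le1$.} Add to $b$ one further parameter that rescales $\tau$. Apply the first
case of Lemma \ref{lem:product} to the first two vertices, for which the two subspaces are $C$ and
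$\tau C'$. It shows that the derivatives $\dot\tau$ fill $Z$. Let $\xi$ and $\eta$ be holomorphic
sections of $L^{(2)}$ and $(L^\perp)^{(2)}$, and let $\partial_1,\partial_2$ be directional
derivatives. The product rule gives
\[
\langle\partial_1(\tau^2\xi),\partial_2\eta\rangle
-2\langle\partial_1(\tau\xi),\partial_2(\tau\eta)\rangle
+\langle\partial_1\xi,\partial_2(\tau^2\eta)\rangle
=-2\langle\partial_1\tau\,\partial_2\tau,\xi\eta\rangle .
\]
Each term on the left pairs $L$ with $L^\perp$, so it is zero. Hence $ZZ=v_3^2\Pcal_{4\varrho}(\tau)$
is orthogonal to $v_1v_2\Pcal_{m+n-2\varrho-4}(\tau)$. Counting dimensions gives
\[
\min(m+n,\,4\varrho+1)\le2\varrho+3 .
\]
Since $m+n\ge2\varrho+4$, we get $\varrho\le1$. Lemma \ref{lem:progression} now shows that
$L=v\Pcal_{m-1}(\tau)$ for some $v$, which has no zero coordinate because $x\in L$. So $W$ is Cauchy.
\end{proof}

\section{The Evidence Variety of a Prime Table}\label{sec:prime}

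It remains to find the quadrics in the two special families. For Cauchy matrices we use an exterior
power structure that goes back to Terasoma \cite{Ter} and to Iwasaki and Kita \cite{IK}.

\begin{prop}\label{prop:cauchy}
If $W$ is Cauchy, then $Y_W=\Gr(m-1,m+n-2)$.
\end{prop}

\begin{proof}
Write $L=v\Pcal_{m-1}(\tau)$. By \eqref{eq:dual}, solving \eqref{eq:xy} means factoring a generic
polynomial of degree $m+n-2$ into factors of degrees $m-1$ and $n-1$. So the solutions are
$x=v\prod(\tau-z)$, where $z$ runs through $m-1$ of the roots, and $N=\binom{m+n-2}{m-1}$.

The cross-ratios of two row nodes and two column nodes of $\tau$ are odds ratios of $W$, so they are
positive. After a M\"obius transformation and a reordering, we may therefore assume that $\tau$ is
real, with row nodes $\tau_1<\dots<\tau_m$ to the left of all column nodes. The Lagrange coefficients
at a column node then alternate in sign. Since $W$ is positive, $\Delta$ consists of the polynomials
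of degree $m-1$ that alternate in sign at the row nodes. These have one root $z_i$ in each interval
$(\tau_i,\tau_{i+1})$. The Jacobian of the change from coefficients to roots is the Vandermonde
determinant. So, up to a constant and an exponential factor, $J_W$ equals
\[
\det\left(\int_{\tau_i}^{\tau_{i+1}}\prod_{e\in E}|z-\tau_e|^{b_e}\,\psi_j\right)_{1\le i,j\le m-1},
\qquad \psi_j=\frac{z^{j-1}\,dz}{(z-\tau_1)\cdots(z-\tau_m)} .
\]
Let $\Hcal_1=\Hcal(\P^1\setminus\{\tau_e\})$, which has dimension $m+n-2$ by Theorem \ref{thm:rank}.
Allowing arbitrary forms $\psi_j$ turns the determinant into a linear map on
$\bigwedge^{m-1}\Hcal_1$ whose image contains $M$. By dimension it is an isomorphism onto $M$.
Determinants satisfy the Pl\"ucker relations, so $Y_W\subset\Gr(m-1,m+n-2)$.

The $m+n-2$ roots are algebraically independent. So the weights of $\T$ are the vertices of a
hypersimplex, which has $(m-1)(n-1)$ edges at each vertex. The variety $Y_W$ contains a point with no
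zero coordinate, and hence the closure of its $\T$-orbit. This closure contains the coordinate line of
each edge. Since $Y_W$ is smooth, $\dim Y_W\ge(m-1)(n-1)$, and $Y_W$ is the whole Grassmannian.
\end{proof}

The next lemma is related to the duality for hypergeometric integrals in \cite{KM}.

\begin{lemma}\label{lem:form}
If $W$ is self-dual, then $M\otimes M$ contains a stable line. Its generator $\Omega$ is symmetric
when $m$ is odd and alternating when $m$ is even.
\end{lemma}

\begin{proof}
Let $L=cL^\perp$, and let $U_H\subset\P(H)$ be the complement of the coordinate hyperplanes. The map
\[
\pi:U\times U\to U_H,\qquad(x,x')\mapsto xx'/c,
\]
is a dominant morphism of varieties of dimension $2m-2$. It pulls the twisted differential of $U_H$
with exponents $b$ back to that of $x^bx'^b$. By Theorem \ref{thm:rank}, $\Hcal(U_H)$ is spanned by the
class of one top form $\eta$ defined over $\C$. Write
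$\pi^*\eta=\phi(x,x')\,\omega_\Delta(x)\wedge\omega_\Delta(x')$, where
$\phi=\sum\phi_{\gamma\gamma'}x^\gamma x'^{\gamma'}\ne0$, and put
\[
\Omega=\sum\phi_{\gamma\gamma'}\,\sigma^\gamma J_W\otimes\sigma^{\gamma'}J_W .
\]
This is the image of $\pi^*\eta$ under integration over $\Delta$ in each factor. That map kills exact
forms, since each of them is a sum of products in which one factor is exact. Up to a constant,
$\sigma^\gamma\Omega$ is obtained in the same way from a monomial multiple of $\eta$. Exact forms pull
back to exact forms, so $\sigma^\gamma\Omega\in K\Omega$.

Swapping the factors fixes $\pi^*\eta$ and multiplies $\omega_\Delta(x)\wedge\omega_\Delta(x')$ by
$(-1)^{m-1}$. This gives the symmetry. Finally, let $p'$ be the solution $(cy_p,x_p/c)$. By
\eqref{eq:symbol}, the coefficient of $e_p\otimes e_{p'}$ in $\Omega$ is
$\phi(x_p,cy_p)+O(\lambda^{-1})$. It is nonzero because $(x_p,cy_p)$ is a generic point of $U\times U$.
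\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:twoway}]
By Propositions \ref{prop:split} and \ref{prop:cauchy}, we may assume that $W$ is prime and not Cauchy.
By Theorem \ref{thm:main}, it suffices to find the space $\mathcal Q$ of quadrics that vanish on $Y_W$.

Suppose that $\mathcal Q\ne0$. No monomial $e_pe_{p'}$ lies in $\mathcal Q$, because $Y_W$ is
irreducible and spans. So by Proposition \ref{prop:eigen}(3), every weight of $\T$ on $\mathcal Q$ comes
from a rectangle. Proposition \ref{prop:rect} shows that $W$ is self-dual and that $\T$ acts on
$\mathcal Q$ by scalars. Thus $\T$ lies in the kernel of $G^\circ\to\mathrm{PGL}(\mathcal Q)$. A simple
factor of $G^\circ$ outside this kernel would commute with $\T$ and so be diagonal, which is impossible.
Hence the derived group of $G^\circ$ acts trivially on $\mathcal Q$. It also fixes $\Omega$, and it acts
irreducibly on $M$. By Schur's lemma, $\mathcal Q=K\Omega$. So $m$ is odd, and $Y_W$ is a smooth quadric.

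Conversely, let $W$ be self-dual with $m$ odd. The solutions $p$ and $p'$ in the proof of Lemma
\ref{lem:form} are different, so $N\ge2$. The quadric $\Omega=0$ is therefore nonempty, and it contains
$Y_W$ by Proposition \ref{prop:minimal}. So $\mathcal Q\ne0$.
\end{proof}

\begin{ex}
The Hilbert matrix $w_{ij}=1/(i+j-1)$ is Cauchy, so every Grassmannian is an evidence variety. In size
$5\times5$ we obtain $\Gr(4,8)\subset\P^{69}$. By \eqref{eq:dual}, this matrix satisfies $W^TDW=D'$ with
$D$ and $D'$ real. The real solutions of that equation form a family of dimension $10$. The Cauchy
matrices among them form a family of dimension at most $7$, given by ten nodes modulo M\"obius
transformations. So a general nearby solution is positive, prime and not Cauchy, and its evidence variety
is a quadric.
\end{ex}

\begin{proof}[Proof of Theorem \ref{thm:QI}]
The prime components of a $0/1$ matrix are $0/1$ matrices. We check that such a matrix is neither Cauchy
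nor self-dual. A Cauchy matrix has no zero entry and no zero $2\times2$ minor, which is impossible for a
$0/1$ matrix. If $W^TDW=D'$, then comparing diagonals and using $w_{ij}^2=w_{ij}$ gives
$W^TD\mathbf 1=D'\mathbf 1=W^TDW\mathbf 1$. So $W\mathbf 1=\mathbf 1$, and $W$ is a permutation matrix.
Its support is then disconnected, since $m\ge2$. Thus every prime component falls under case (3) of
Theorem \ref{thm:twoway}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFST} D. Agostini, C. Fevola, A.-L. Sattelberger and S. Telen, Vector spaces of generalized
Euler integrals, \emph{Commun. Number Theory Phys.} 18 (2024).

\bibitem{AOW} C. Am\'endola, J. Oldekop and M. Wiesmann, The maximum likelihood degree of toric models is
monotonic, arXiv:2507.02719.

\bibitem{BFP} C. Berkesch, J. Forsg{\aa}rd and M. Passare, Euler--Mellin integrals and $A$-hypergeometric
functions, \emph{Michigan Math. J.} 63 (2014).

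\bibitem{BBKP} T. Bitoun, C. Bogner, R. P. Klausen and E. Panzer, Feynman integral relations from
parametric annihilators, \emph{Lett. Math. Phys.} 109 (2019).

\bibitem{Bou} N. Bourbaki, \emph{Lie Groups and Lie Algebras, Chapters 7--9}, Springer, 2005.

\bibitem{CHKO} O. Clarke, S. Ho\c{s}ten, N. Kushnerchuk and J. Oldekop, Matroid stratification of ML
degrees of independence models, \emph{Algebr. Stat.} 15 (2024).

\bibitem{CS} J. I. Coons and S. Sullivant, Quasi-independence models with rational maximum likelihood
estimator, \emph{J. Symbolic Comput.} 104 (2021).

\bibitem{Cun} W. H. Cunningham, Decomposition of directed graphs, \emph{SIAM J. Algebraic Discrete
Methods} 3 (1982).

\bibitem{DL} A. P. Dawid and S. L. Lauritzen, Hyper Markov laws in the statistical analysis of
decomposable graphical models, \emph{Ann. Statist.} 21 (1993).

\bibitem{DY} P. Diaconis and D. Ylvisaker, Conjugate priors for exponential families, \emph{Ann. Statist.}
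7 (1979).

\bibitem{GL} O. Gabber and F. Loeser, Faisceaux pervers $\ell$-adiques sur un tore, \emph{Duke Math. J.}
83 (1996).

\bibitem{GMS} D. Geiger, C. Meek and B. Sturmfels, On the toric algebra of graphical models, \emph{Ann.
Statist.} 34 (2006).

\bibitem{Har} J. Harris, \emph{Algebraic Geometry: A First Course}, Springer, 1992.

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer,
1983.

\bibitem{Huh13} J. Huh, The maximum likelihood degree of a very affine variety, \emph{Compos. Math.} 149
(2013).

\bibitem{Huh14} J. Huh, Varieties with maximum likelihood degree one, \emph{J. Algebr. Stat.} 5 (2014).

\bibitem{IK} K. Iwasaki and M. Kita, Exterior power structure on the twisted de Rham cohomology of the
complements of real Veronese arrangements, \emph{J. Math. Pures Appl.} 75 (1996).

\bibitem{JKLM} A. Javanpeykar, T. Kr\"amer, C. Lehn and M. Maculan, The monodromy of families of
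subvarieties on abelian varieties, arXiv:2210.05166.

\bibitem{KM} M. Kita and K. Matsumoto, Duality for hypergeometric functions and invariant Gauss--Manin
systems, \emph{Compos. Math.} 108 (1997).

\bibitem{Kr} T. Kr\"amer, Characteristic cycles and the microlocal geometry of the Gauss map, I,
\emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 55 (2022).

\bibitem{LS} F. Loeser and C. Sabbah, \'Equations aux diff\'erences finies et d\'eterminants
d'int\'egrales de fonctions multiformes, \emph{Comment. Math. Helv.} 66 (1991).

\bibitem{MT} S.-J. Matsubara-Heo and S. Telen, Twisted cohomology and likelihood ideals,
arXiv:2301.13579.

\bibitem{MZ} D. Mirandola and G. Z\'emor, Critical pairs for the product Singleton bound, \emph{IEEE
Trans. Inform. Theory} 61 (2015).

\bibitem{Pham} F. Pham, Vanishing homologies and the $n$ variable saddlepoint method, in
\emph{Singularities, Part 2}, Proc. Sympos. Pure Math. 40, Amer. Math. Soc., 1983.

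\bibitem{vdPS} M. van der Put and M. F. Singer, \emph{Galois Theory of Difference Equations}, Lecture
Notes in Math. 1666, Springer, 1997.

\bibitem{Ram} A. Ramanathan, Equations defining Schubert varieties and Frobenius splitting of diagonals,
\emph{Publ. Math. Inst. Hautes \'Etudes Sci.} 65 (1987).

\bibitem{Ter} T. Terasoma, Exponential Kummer coverings and determinants of hyperg�eometric functions,
\emph{Tokyo J. Math.} 16 (1993).

\end{thebibliography}

\end{document}
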